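# When Can Row and Column t-Manifolds Twist? A Dimension Gap for Bidirectional Tensor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An image is a t-vector in two ways, so the t-manifold hypothesis can be imposed along rows and columns at once. We ask how much nonlinearity survives both constraints. If the two t-manifolds have intrinsic dimensions $p$ and $q$ and their tangent spaces have full spark, a data manifold lying in both has dimension $pq-\delta$ with $\delta\ge0$. We prove a gap theorem for sufficiently large images. If $\delta<(\min(p,q)-1)/3$, then near a generic point, after discarding at most $5\delta$ frequencies in each direction, one entrywise change of variables makes both t-manifolds affine. The same threshold forces flatness to second order when the data only osculate the two t-manifolds, and there it is exactly optimal. Under exact containment we construct twisted examples with $\delta=\lfloor\min(p,q)/2\rfloor$. The case $\delta=0$ is the classical theorem on consistent aggregation. Our results extend it to a range of defects that is optimal up to a factor of $3/2$.

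## 1 Introduction

The t-product treats each tube of a tensor as one scalar, and an orthogonal transform splits the resulting algebra into independent frequencies [1]. Wang et al. [2] recently built a differential geometry on this algebra. Their *t-manifolds* decompose into one ordinary manifold per frequency, and the linear ones are *t-modules*.

The same paper observes that an image has two t-vector structures, since either its rows or its columns can serve as tubes. Its Bidirectional Tensor Representation (BTR) asks for low rank in both, and the authors describe the coupling as a twist of the representation space. The two ideas are not combined there: t-manifolds are studied in one direction, and BTR uses only t-modules.

Combining them raises a basic issue. In one direction, each frequency may carry an arbitrary curved manifold. In two directions, every transform coefficient belongs to two such manifolds, and their curvatures must be compatible. A bidirectional model also seeks the smallest intrinsic dimensions that can hold the data, which tightens this requirement. We ask two questions.

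- **Q1**: *If data satisfy the t-manifold hypothesis in both directions with nearly the smallest possible intrinsic dimensions, can the two t-manifolds be essentially nonlinear?*
- **Q2**: *If not, how many dimensions must be given up before they can be?*

Intrinsic dimensions $p$ and $q$ leave room for at most $pq$ data dimensions. We call the shortfall $\delta$ the *defect* and write $r=\min(p,q)$. Our contributions are as follows.

- **Rigidity.** If $\delta<(r-1)/3$, then outside $O(\delta)$ frequencies all curvature comes from reparametrizing individual transform coefficients (Section 3.1). This answers **Q1**.
- **The cost of twisting.** This conclusion first fails at defect exactly $\lceil(r-1)/3\rceil$ under second-order contact. Under exact containment it first fails between that value and $\lfloor r/2\rfloor$ (Section 3.2). This answers **Q2**, exactly in the first setting and within a factor of $3/2$ in the second.

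At $\delta=0$ the problem is the generalized bisymmetry equation, whose solutions are known [3, 4, 5]. To our knowledge, no rigidity theorem was available for any positive defect. The appendix contains related work and complete proofs.

## 2 Bidirectional Geometry over the t-Product Algebra

### 2.1 Preliminaries on the Two t-Vector Structures

**Transform coordinates.** Let $\mathbb K_c$ be the ring of t-scalars of length $c$. Fix orthogonal transforms $M\in\mathbb R^{h\times h}$ and $N\in\mathbb R^{w\times w}$. An image $Z\in\mathbb R^{h\times w}$ is an element of $\mathbb K_h^w$, whose frequency components are the rows of $MZ$. It is also an element of $\mathbb K_w^h$, whose frequency components are the columns of $ZN^\top$. Up to fixed rotations, these are the rows and columns of
$$x=MZN^\top .$$
We work with $x$ throughout. For any array $v$, we write $v_i$ for row $i$ and $v^j$ for column $j$.

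**Row and column t-manifolds.** Following [2], an embedded t-manifold is the product of its frequency slices. In our coordinates the two kinds are
$$\mathcal M_{\rm r}=\{x:\ x_i\in R_i\text{ for all }i\},\qquad \mathcal M_{\rm c}=\{x:\ x^j\in C_j\text{ for all }j\}.$$
Each *row slice* $R_i\subset\mathbb R^w$ has dimension $p$, and each *column slice* $C_j\subset\mathbb R^h$ has dimension $q$. The slices may all be different. All manifolds are embedded and $C^\infty$.

### 2.2 Defect and Twist

**Definition 1 (Full Spark).** A $k$-dimensional subspace of $\mathbb R^n$ has *full spark* if its restriction to any $k$ coordinates is bijective.

**Definition 2 (Osculation and Defect).** A manifold $X\subset\mathbb R^{h\times w}$ *osculates* the two t-manifolds at $x\in X\cap\mathcal M_{\rm r}\cap\mathcal M_{\rm c}$ if points $x'\in X$ lie within $o(\|x'-x\|^2)$ of each of them as $x'\to x$. The *defect* of $X$ is $\delta=pq-\dim X$.

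Containment in both t-manifolds implies osculation at every point. If $X$ osculates and the slices have full-spark tangent spaces, then $\delta\ge0$. Indeed, a tangent vector of $X$ that vanishes on a $q\times p$ block vanishes on those $q$ rows, and hence on every column.

Some curvature costs nothing. A *warp* is a local change of variables $x_{ij}\mapsto\phi_{ij}(x_{ij})$ with $\phi_{ij}'\ne0$. It preserves both product structures, full spark and the defect, so it turns linear models into curved ones. We are interested in curvature that no warp removes.

Let $R$ be a slice with tangent space $A$ at a given point. For $\alpha\in A^\perp$, its second fundamental form is
$$\mathrm{II}(\alpha)(u)=\langle\alpha,\gamma''(0)\rangle,$$
where $\gamma$ is a curve in $R$ through that point with velocity $u$. For a warp of its coordinates, put $c_j=-\phi_j''/\phi_j'$. Then $(\phi_j\circ\gamma_j)''=\phi_j'\,(\gamma_j''-c_ju_j^2)$, and the normal $\alpha$ becomes $(\alpha_j/\phi_j')_j$. So the warp removes the curvature of $R$ restricted to a coordinate set $J$ exactly when
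$$\mathrm{II}(\alpha)(u)=\sum_{j\in J}\alpha_jc_ju_j^2\qquad\text{for all }u\in A\text{ and all }\alpha\in A^\perp\text{ supported on }J. \tag{1}$$

**Definition 3 (Twist).** A slice is *twisted on $J$* at a point if no coefficients $c_j$ satisfy (1). It is *fully twisted* if it is twisted on every $J$ with $|J|>\dim R$.

## 3 Rigidity Theory: Flatness and the Cost of Twisting

### 3.1 Flatness near the Maximal Dimension

**Assumption 1.** The following conditions hold.

(A1) *Intrinsic dimensions:* $r=\min(p,q)\ge3$.

(A2) *Image size:* $h>q+5\delta$ and $w>p+5\delta$.

(A3) *General position:* at the points considered, the tangent spaces of all slices have full spark.

**Remark 1.** In the range of defects below, (A2) holds whenever $h\ge3q$ and $w\ge3p$. Condition (A3) holds for a generic subspace and concerns one slice at a time. Nothing is assumed about how different slices are related.

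**Theorem 1 (Flatness).** *Let $X\subset\mathcal M_{\rm r}\cap\mathcal M_{\rm c}$ satisfy Assumption 1 at every point, and suppose*
$$\delta<\frac{r-1}{3}. \tag{2}$$
*Then the following holds near each point of an open dense subset of $X$. There are sets $I_*\subset[h]$ and $J_*\subset[w]$, each omitting at most $5\delta$ indices, and a single warp of the entries in $I_*\times J_*$, such that:*

*(I) every $R_i$ with $i\in I_*$, restricted to $J_*$, becomes an open piece of an affine subspace;*

*(II) every $C_j$ with $j\in J_*$, restricted to $I_*$, becomes an open piece of an affine subspace.*

*Each function $\phi_{ij}$ is unique up to an affine change of its values.*

We obtain this by integrating a pointwise statement, which needs only second-order contact.

**Theorem 2 (Second-Order Flatness).** *Let $X$ osculate both t-manifolds at $x$, and suppose Assumption 1 and (2) hold. Then there are sets $I_*,J_*$, each omitting at most $5\delta$ indices, and a single warp on $I_*\times J_*$ after which all the restricted slices in (I) and (II) have zero second fundamental form at $x$.*

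In the proof, redundancy between row and column constraints equates a sum of row curvatures with a sum of column curvatures. A dimension count, sweeping through the rows in both orders, shows that at most $2\delta$ rows in such an identity can contain anything other than squares of single entries. We then confine the exceptions from all the identities to one small set of rows and columns.

### 3.2 Twisted Models

**Theorem 3 (Sharpness).** *Let $p,q\ge3$, $h>q$ and $w>p$. There are examples satisfying (A3) of each of the following kinds.*

*(I) A manifold of defect $\lceil(q-1)/3\rceil$ osculates both t-manifolds at a point where every row slice is fully twisted.*

*(II) A manifold of defect $\lfloor q/2\rfloor$ is contained in both t-manifolds, and every row slice is fully twisted all along it.*

*(III) For any $\delta$ satisfying (A2) and (2), there is a manifold of defect $\delta$, contained in both t-manifolds, for which Theorem 1 requires discarding at least $2\delta$ rows and columns in total.*

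By transposition we may take $q=r$. Part (I) then shows that Theorem 2 fails at the first integer excluded by (2), for all $p,q\ge3$ and arbitrarily large images. Part (II) shows that the range in Theorem 1 is optimal within a factor of $3/2$. Part (III) shows that the number of discarded frequencies has the right order.

For example, take $256\times256$ images and $p=q=32$. Data of dimension $1014$ to $1024$ force flatness. Fully twisted slices can be osculated in dimension $1013$, and can contain the data in dimension $1008$.

## 4 Modeling Implications

**Economical bidirectional models are warped linear models.** In Theorem 1, the warped row and column constraints cut out an affine space of dimension at most $pq$. Locally, the retained coefficients therefore have the form
$$x_{ij}=\psi_{ij}\big(\langle a_{ij},z\rangle\big),\qquad z\in\mathbb R^{pq}.$$
This is one linear layer followed by a separate activation for each transform coefficient, that is, a post-nonlinear mixture [6]. The activations are identifiable up to affine changes of their arguments from the support of the data alone.

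**Prediction within a slice is additive.** Fix $p$ retained columns $J_0$. In a general t-manifold, each further entry of row $i$ is an arbitrary smooth function of $p$ variables. Under Theorem 1 it is, for retained $i$ and $j$,
$$x_{ij}=\phi_{ij}^{-1}\Big(\beta_{ij}+\sum_{k\in J_0}\beta_{ijk}\,\phi_{ik}(x_{ik})\Big).$$
This is an additive model with unknown link, a class for which univariate estimation rates are available under regularity conditions [7].

**Twist limits compression.** Suppose that data of dimension $m$ lie in both t-manifolds, that Assumption 1 holds, and that all row slices are fully twisted at some data point. Then Theorem 2 gives $pq\ge m+(r-1)/3$.

## 5 Concluding Remarks

Imposing the t-manifold hypothesis in both directions forces a trade-off between curvature and dimension. Near the maximal dimension, both t-manifolds are affine up to a warp and a few exceptional frequencies. Twisting every row slice costs at least $(r-1)/3$ dimensions.

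**Limitations and future work.**

- **The constant under exact containment.** We do not determine where in $[\lceil(r-1)/3\rceil,\lfloor r/2\rfloor]$ Theorem 1 first fails, except for $r=3,5$, where the endpoints agree. By Theorem 3(I), extending its range requires more than second-order information at a point.
- **Idealized assumptions.** The results are local and noiseless, and they assume full spark and real transforms.
- **Exceptional frequencies.** The optimal total number of discarded rows and columns lies between $2\delta$ and $10\delta$.

## Appendix A Related Work

**Consistent aggregation.** Take $\delta=0$, $h=q+1$ and $w=p+1$, and write the slices as graphs. Computing the corner entry from a $q\times p$ block $z$ in two ways gives
$$G\big(F_1(z_1),\dots,F_q(z_q)\big)=F\big(G_1(z^1),\dots,G_p(z^p)\big).$$
Nataf [3] showed that smooth nondegenerate solutions are additive after changes of variables. Later work weakened the regularity and range assumptions [4, 5], and this continues for bisymmetric means [8]. These results let all $pq$ entries of $z$ vary freely, and we claim no novelty at $\delta=0$.

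In Theorem 1 the identities hold only on an unknown submanifold of codimension $\delta$, so a single entry generally cannot be varied alone. Remark 2 shows that discarding rows and columns does not reduce the problem to the classical one.

**Polynomials on grids.** Raz, Sharir and de Zeeuw [9] proved that a four-variable polynomial vanishes on $O(n^{3-1/3})$ points of a product of four $n$-element sets, unless it is additive in suitable coordinates. Makhul et al. [10], building on a construction of Valtr, gave nonadditive examples with $\Omega(n^{3-1/2})$ zeros. Our constants $1/3$ and $1/2$ parallel these exponents, with dimension in place of logarithmic cardinality. Our proofs use no incidence bounds. Theorem 3(II) adapts the parabola construction of [10], with polynomials of bounded degree in place of bounded integers.

**Sources of technique.** Flatness up to a warp is parallelizability of the coordinate web, and fact (F2) below is Castelnuovo's classical bound on quadrics [11]. Pairing an acceleration with a stress is standard in second-order rigidity [12]. Forward and backward filtrations of a code come from trellis theory [13].

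## Appendix B Quadratic Relations between Rows and Columns

In Appendices B and C we assume the hypotheses of Theorem 2. Condition (2) reads $3\delta+2\le r$. Let $T$, $A_i$ and $B_j$ be the tangent spaces of $X$, $R_i$ and $C_j$. Every statement has a transposed version.

### B.1 Notation and Basic Facts

We identify quadratic forms with symmetric bilinear forms. The symbol $\xi_{ij}$ denotes both coordinate $j$ on $A_i$ and coordinate $i$ on $B_j$. A form on $A_i$ is *$J$-diagonal* if it lies in the span of $\{\xi_{ij}^2:j\in J\}$. Full spark gives two facts.

**(F1)** The vectors of $A_i^\perp$ supported on a given set of $n$ coordinates form a space of dimension $(n-p)_+$. This space is spanned by *circuits*, meaning vectors of $A_i^\perp$ with exactly $p+1$ nonzero entries.

**(F2)** Any $2p-1$ or fewer of the forms $\xi_{ij}^2$ on $A_i$ are linearly independent.

To see (F2), single out an index $j$ and split the others into two sets of size at most $p-1$. Choose $u,u'\in A_i$ vanishing on the respective sets, with $u_j=u_j'=1$. Evaluation at $(u,u')$ isolates the coefficient of $\xi_{ij}^2$.

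A *relation* is a family of quadratic forms $P_i$ on $A_i$ and $Q_j$ on $B_j$ with
$$\sum_iP_i(v_i)=\sum_jQ_j(v^j)\qquad\text{for all }v\in T.$$
It is *supported on* $(I,J)$ if $P_i=0$ for $i\notin I$ and $Q_j=0$ for $j\notin J$. Either set may be empty. The pair $(I,J)$ is *moderate* if
$$|I|\le2q-2\delta-1,\qquad |J|\le2p-2\delta-1,$$
and *small* if $|I|,|J|\le2\delta$. By (2), the union of two small pairs is moderate. So is any pair with $|I|\le q+\delta+1$ and $|J|\le p+\delta+1$.

A *stress* is an array $\omega$ with $\omega_i\in A_i^\perp$ and $\omega^j\in B_j^\perp$ for all $i,j$. Write $\mathrm{II}_i$ and $\mathrm{II}^j$ for the second fundamental forms of $R_i$ and $C_j$.

**Lemma 1.** *Every $v\in T$ has $v_i\in A_i$ and $v^j\in B_j$. For every stress $\omega$, the forms $P_i=\mathrm{II}_i(\omega_i)$ and $Q_j=\mathrm{II}^j(\omega^j)$ constitute a relation.*

*Proof.* Take a curve $\gamma$ in $X$ through $x$ with velocity $v$. By osculation, projecting $\gamma_i$ to the nearest point of $R_i$ changes neither its first nor its second derivative at $0$. The same holds for columns. Now expand $\langle\omega,\gamma''(0)\rangle$ by rows and by columns. ∎

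### B.2 The Sweep Lemma

**Lemma 2.** *In a relation supported on a moderate pair $(I,J)$, all but at most $2\delta$ of the forms $P_i$ are $J$-diagonal.*

*Proof.* Choose $I'\supset I$ and $J'\supset J$ of sizes $q+a=\max(|I|,q)$ and $p+b=\max(|J|,p)$. Then
$$0\le a<q-2\delta,\qquad 0\le b<p-2\delta. \tag{3}$$
Restrict all arrays to $I'\times J'$. This is injective on $T$, $A_i$ and $B_j$. Number the rows $1,\dots,q+a$, and call rows $a+1,\dots,q$ *middle*.

There are at least $2\delta+1$ middle rows, and the numbering is arbitrary. It therefore suffices to show that at most $2\delta$ middle rows fail to be $J$-diagonal.

*Step 1: a large space of pairs.* Define
$$\mathcal L_i=\{(u,\eta)\in A_i\times\mathbb R^{J'}:\ \langle\eta,u'\rangle=P_i(u,u')\text{ for all }u'\in A_i\}.$$
This space has dimension $p+b$. We regard its elements as rows with entries $(u_j,\eta_j)\in\mathbb R^2$. An element vanishing at $p$ positions is zero: first $u=0$, and then $\eta\in A_i^\perp$ has at most $b<p$ nonzero entries. Define $\mathcal L^j$ from $B_j$ and $Q_j$ in the same way.

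Let $\mathcal N$ be the space of pairs of arrays $(v,\eta)$ with every row in its $\mathcal L_i$ and every column in its $\mathcal L^j$. Let $\mathcal A$ be the space of arrays with rows in the $A_i$, and $\mathcal B$ the space with columns in the $B_j$. Put $S=\mathcal A\cap\mathcal B\supset T$. Counting dimensions gives
$$\dim(\mathcal A+\mathcal B)^\perp=\dim S+ab-pq .$$

A vector $v\in S$ has a partner $\eta$ exactly when the functionals $\sum_iP_i(v_i,\cdot)$ on $\mathcal A$ and $\sum_jQ_j(v^j,\cdot)$ on $\mathcal B$ agree on $S$. For $v\in T$ they already agree on $T$, so this imposes at most $\dim S-\dim T$ linear conditions. The partners of $v$ form a coset of $(\mathcal A+\mathcal B)^\perp$. Hence
$$\dim\mathcal N\ge2\dim T+ab-pq=pq+ab-2\delta. \tag{4}$$

*Step 2: sweeping through the rows.* Let $\Gamma_{ij}\subset\mathbb R^2$ be the space of values at position $i$ of those elements of $\mathcal L^j$ that vanish at all earlier positions. Define $\Gamma'_{ij}$ using later positions instead.

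Since $Q_j$ is symmetric, any two elements of $\mathcal L^j$ satisfy $\sum_i(u_i\eta_i'-u_i'\eta_i)=0$. So $\Gamma_{ij}$ and $\Gamma'_{ij}$ are orthogonal for the determinant form on $\mathbb R^2$, and their dimensions sum to at most $2$. Summed over $i$, each family of dimensions totals $\dim\mathcal L^j=q+a$. Therefore
$$\dim\Gamma_{ij}+\dim\Gamma'_{ij}=2. \tag{5}$$

An element of $\mathcal L^j$ vanishing at $q$ positions is zero. Thus $\Gamma_{ij}=0$ for $i>q$, and $\Gamma'_{ij}=0$ for $i\le a$. With (5) this yields
$$\sum_{i\text{ middle}}\dim\Gamma_{ij}=q-a. \tag{6}$$

Put $\mathcal N_i=\mathcal L_i\cap\prod_j\Gamma_{ij}$ and $n_i=\dim\mathcal N_i$. If an element of $\mathcal N$ vanishes on the rows before $i$, its row $i$ lies in $\mathcal N_i$. So $\dim\mathcal N\le\sum_in_i$. We have $n_i\le p+b$ for $i\le a$, and $n_i=0$ for $i>q$. Define the *loss* $\ell_i=p-n_i$ of a middle row, and define $\ell_i'$ likewise for the reversed order. Then (4) gives
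$$\sum_{i\text{ middle}}\ell_i\le2\delta,\qquad\sum_{i\text{ middle}}\ell_i'\le2\delta. \tag{7}$$

*Step 3: lower bounds on the losses.* Fix a middle row $i$. Let $f$, $z$ and $e$ count the columns for which $\Gamma_{ij}$ equals $\mathbb R^2$, $0$ and $0\times\mathbb R$, respectively. By (5), reversing the order exchanges $f$ and $z$.

We claim that $f<p$. Otherwise, choose a set $J_0$ of $p$ columns with $\Gamma_{ij}=\mathbb R^2$. For every middle row $k$, restriction to $J_0$ is injective on $\mathcal L_k$, so
$$n_k\le\sum_{j\in J_0}\dim\Gamma_{kj}.$$
By (6) the right sides sum to $p(q-a)$. By (7) the left sides sum to at least $p(q-a)-2\delta$. Each inequality therefore has slack at most $2\delta$. Taking $k=i$ and using (3) gives $n_i\ge2p-2\delta>p+b$, which is impossible. So $f<p$, and by reversal $z<p$.

For $(u,\eta)\in\mathcal N_i$, the vector $u$ vanishes at $z+e$ prescribed positions. If $u=0$, then $\eta\in A_i^\perp$ is supported on $f+e$ prescribed positions. Hence
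$$n_i\le(p-z-e)_++(f+e-p)_+ . \tag{8}$$
If $f+e\le p$, this is at most $p-z$. If $f+e>p$, then $f+e+z\le p+b$ gives
$$n_i\le\max(f-z,\ f+e-p)\le\max(f,b)-z<p-z.$$
We conclude that
$$\ell_i\ge z,\qquad\ell_i'\ge f. \tag{9}$$
Moreover, $\ell_i=0$ forces $z=e=0$. In that case the map $(u,\eta)\mapsto u$ is injective on $\mathcal N_i$, and so it maps onto $A_i$.

*Step 4: a nondiagonal row loses at least two.* Suppose $\ell_i=0$ and $f\le1$. Apart from at most one column $j_0$, each $\Gamma_{ij}$ is a line $\{(s,c_js):s\in\mathbb R\}$. By the surjectivity just proved, the symmetric form
$$P_i-\sum_{j\ne j_0}c_j\xi_{ij}^2$$
vanishes at $(u,u')$ whenever $u'_{j_0}=0$. It is therefore a multiple of $\xi_{ij_0}^2$, or zero if $f=0$.

For $j\in J'\setminus J$ we have $Q_j=0$, so $\mathcal L^j\supset B_j\times0$. A middle row has at most $q-1$ predecessors and at most $q-1$ successors. By full spark, both $\Gamma_{ij}$ and $\Gamma'_{ij}$ contain $\mathbb R\times0$, and by (5) they equal it. Thus $j\ne j_0$ and $c_j=0$. So $P_i$ is $J$-diagonal.

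Now let $P_i$ fail to be $J$-diagonal. If $\ell_i=0$, then $f\ge2$, and $\ell_i'\ge2$ by (9). Symmetrically, $\ell_i'=0$ implies $\ell_i\ge2$. In all cases $\ell_i+\ell_i'\ge2$. All losses are nonnegative by (9), so (7) allows at most $2\delta$ such rows. ∎

### B.3 One Exceptional Set for All Relations

Every array $d$ gives a relation $\Delta(d)$, with $P_i=\sum_jd_{ij}\xi_{ij}^2$ and $Q_j=\sum_id_{ij}\xi_{ij}^2$. Let $H(I,J)$ be the space of relations supported on $(I,J)$, modulo the $\Delta(d)$ with $d$ supported on $I\times J$. Inclusion, union and disjointness of pairs are meant in both components.

**Lemma 3.** *There is a pair $(K,L)$ with $|K|,|L|\le4\delta$ such that $H(I,J)=0$ for every moderate pair $(I,J)$ disjoint from it.*

*Proof.* We first record two properties of moderate pairs.

(a) *An inclusion $(I,J)\subset(I',J')$ induces an injection on $H$.* Suppose $d$ is supported on $I'\times J'$ and $\Delta(d)$ is supported on $(I,J)$. By (F2), the rows of $d$ outside $I$ and the columns of $d$ outside $J$ vanish.

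(b) *$H(I,J)=H(K',L')$ for some small pair $(K',L')\subset(I,J)$.* Take a relation supported on $(I,J)$. By the transpose of Lemma 2, the $Q_j$ are $I$-diagonal outside a set $L'\subset J$ of size at most $2\delta$. Subtracting some $\Delta(d)$ leaves a relation supported on $(I,L')$. By Lemma 2, its row forms are $L'$-diagonal outside a set $K'\subset I$ of size at most $2\delta$. A second subtraction leaves a relation supported on $(K',L')$. Thus finitely many subspaces $H(K',L')$ cover the real vector space $H(I,J)$, and one of them must equal it.

Choose a small pair $(K_1,L_1)$ maximizing $\dim H$. Then choose $(K_2,L_2)$ maximizing $\dim H$ among small pairs disjoint from the first. Let $(K,L)$ be their union. By (b), it suffices to prove $H(K',L')=0$ for each small pair disjoint from $(K,L)$.

For $s=1,2$, properties (a) and (b) and maximality give
$$H(K'\cup K_s,\ L'\cup L_s)=H(K_s,L_s).$$
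So a relation $\rho$ supported on $(K',L')$ can be written as $\Delta(d^{(s)})+\rho_s$. Here $d^{(s)}$ is supported on $(K'\cup K_s)\times(L'\cup L_s)$, and $\rho_s$ is supported on $(K_s,L_s)$.

For $i\in K'$, this gives two diagonal expressions for the form $P_i$ of $\rho$. Together they involve at most $6\delta\le2p-1$ columns. By (F2) they coincide, so they involve only columns in $L'$. The same argument applies to $Q_j$ for $j\in L'$. Hence $\rho=\Delta(d^{(1)}|_{K'\times L'})$. ∎

## Appendix C Proofs of Theorems 1 and 2

### C.1 A Subgrid with Enough Stresses

For $|I|\ge q$ and $|J|\ge p$, let $\nu(I,J)$ be the dimension of the space of arrays on $I\times J$ whose rows and columns lie in the restrictions of the $A_i$ and $B_j$. Such an array is determined by any $q\times p$ block. Hence $pq-\delta\le\nu(I,J)\le pq$, and shrinking the subgrid cannot decrease $\nu$.

Start with the complements of the sets $K,L$ from Lemma 3. Whenever deleting one row and one column increases $\nu$, delete them. This can happen at most $\delta$ times. Call the result $(I_*,J_*)$. Each set omits at most $5\delta$ indices, so $|I_*|>q$ and $|J_*|>p$ by (A2).

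**Lemma 4.** *Let $J_1$ be $J_*$ with at most one element removed. Let $i\in I_*$, and let $\alpha\in A_i^\perp$ be a circuit supported in $J_1$. Then there is a stress $\omega$ with $\omega_i=\alpha$, supported on $I\times J$ for a pair $(I,J)\subset(I_*,J_1)$ with $|I|\le q+\delta+1$ and $|J|\le p+\delta+1$.*

*Proof.* Write the support of $\alpha$ as $J_0\cup\{j\}$ with $|J_0|=p$. Choose $I_0\subset I_*\setminus\{i\}$ with $|I_0|=q$.

A block $z\in\mathbb R^{I_0\times J_0}$ extends to $I_*\times J_1$ in two ways. Completing its columns and then all rows gives $z^{\rm r}$, whose rows lie in the $A_k$. Completing its rows and then all columns gives $z^{\rm c}$, whose columns lie in the $B_l$. The two agree on the rows $I_0$ and on the columns $J_0$. For $k\in I_*\setminus I_0$ and $l\in J_1\setminus J_0$, define the linear functional
$$\theta_{kl}(z)=z^{\rm r}_{kl}-z^{\rm c}_{kl}.$$

These functionals have rank $pq-\nu(I_*,J_1)\le\delta$. Those with $k\ne i$ have rank $pq-\nu(I_*\setminus\{i\},J_1)$. The two ranks are equal, by the stopping rule and monotonicity. So there is a dependence $\sum\omega_{kl}\theta_{kl}=0$ with $\omega_{ij}=\alpha_j$ and at most $\delta$ other nonzero coefficients, none of them in row $i$.

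Fill in the columns $J_0$ of each row $k\in I_*\setminus I_0$ so that $\omega_k\in A_k^\perp$. Then fill in the rows $I_0$ so that every column satisfies $\omega^l\in B_l^\perp$. Both steps have unique solutions by full spark. Extend $\omega$ by zero outside $I_*\times J_1$. For every $z$,
$$\sum_{k\in I_0}\langle\omega_k,z^{\rm r}_k\rangle=\langle\omega,z^{\rm r}\rangle=\langle\omega,z^{\rm r}-z^{\rm c}\rangle=\sum\omega_{kl}\theta_{kl}(z)=0.$$
The rows $z_k^{\rm r}$ with $k\in I_0$ range independently over the $A_k$. Hence $\omega_k\in A_k^\perp$ for these rows too, and $\omega$ is a stress.

Its support adds at most $\delta+1$ rows to $I_0$ and at most $\delta+1$ columns to $J_0$. Its row $i$ is supported on $J_0\cup\{j\}$ and has $\omega_{ij}=\alpha_j$, so it equals $\alpha$. ∎

### C.2 Proof of Theorem 2

*Step 1: each circuit has diagonal curvature.* Let $i\in I_*$, and let $\alpha\in A_i^\perp$ be a circuit with support $E\subset J_*$. Lemma 4 gives a stress extending $\alpha$, with column set $J\supset E$. By Lemmas 1 and 3, $\mathrm{II}_i(\alpha)$ is $J$-diagonal.

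For each $j'\in J\setminus E$, Lemma 4 gives another such stress, whose column set $\tilde J\supset E$ avoids $j'$. So $\mathrm{II}_i(\alpha)$ is also $\tilde J$-diagonal. Since $|J\cup\tilde J|\le p+1+2\delta\le2p-1$, (F2) shows that the coefficient of $\xi_{ij'}^2$ is zero. Thus
$$\mathrm{II}_i(\alpha)=\sum_{j\in E}\alpha_j\,c_{ij}^E\,\xi_{ij}^2$$
for unique numbers $c_{ij}^E$.

*Step 2: the coefficients do not depend on the circuit.* Let $G\subset J_*$ have $p+2$ elements, and note that $p+2\le2p-1$ by (A1). By (F1), (F2) and Step 1, every $\alpha\in A_i^\perp$ supported on $G$ satisfies
$$\mathrm{II}_i(\alpha)=\sum_{j\in G}D_j(\alpha)\,\xi_{ij}^2$$
for unique linear functionals $D_j$. If $\alpha_j=0$, then $\alpha$ is zero or a circuit avoiding $j$, so $D_j(\alpha)=0$. Hence $D_j$ is a constant multiple of $\alpha_j$.

It follows that $c_{ij}^E$ is unchanged when one element of $E$ other than $j$ is exchanged. Such exchanges connect all $(p+1)$-subsets of $J_*$ containing $j$, so $c_{ij}^E=c_{ij}$. By (F1), equation (1) holds for $R_i$ on $J_*$ with coefficients $c_{ij}$. By transposition, it holds for each $C_j$ with $j\in J_*$ on $I_*$, with some coefficients $\tilde c_{ij}$.

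*Step 3: rows and columns use the same warp.* Given $(i,j)\in I_*\times J_*$, Lemma 4 gives a stress with moderate support and $\omega_{ij}\ne0$. By Lemma 3, its relation equals $\Delta(d)$ for some $d$ supported on the same subgrid. Applying (F2) to row $i$ and to column $j$ gives
$$\omega_{ij}c_{ij}=d_{ij}=\omega_{ij}\tilde c_{ij}.$$
So $c_{ij}=\tilde c_{ij}$. Any warp with $-\phi_{ij}''/\phi_{ij}'=c_{ij}$ at $x_{ij}$ proves the theorem. ∎

### C.3 Proof of Theorem 1

The numbers $\nu(I,J)$ and the dimensions of the relation spaces are kernel dimensions of linear maps depending smoothly on $x$. There are finitely many, so all are locally constant on an open dense subset of $X$. For moderate pairs, $\dim H(I,J)$ is the dimension of the relation space minus $|I||J|$. The choice of $(I_*,J_*)$ used only these numbers, so one choice works throughout a neighborhood of any point of that subset.

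Fix $(i,j)\in I_*\times J_*$. Lemma 3 has two consequences at each point of this neighborhood.

(a) *The row map $T\to A_i$ is onto, and so is the column map $T\to B_j$.* Otherwise some nonzero functional $\lambda$ on $A_i$ vanishes on the image. Then $P_i=\lambda^2$ gives a nonzero element of $H(\{i\},\emptyset)$.

(b) *If functionals $\lambda$ on $A_i$ and $\mu$ on $B_j$ agree on $T$, then $\lambda$ is a multiple of $\xi_{ij}$.* Indeed, $(\lambda^2,\mu^2)$ is a relation supported on $(\{i\},\{j\})$, so $\lambda^2$ is a multiple of $\xi_{ij}^2$.

Fix a circuit support in $J_*$ containing $j$, and choose $u,u'$ as in the proof of (F2). Then
$$c_{ij}=\mathrm{II}_i(\alpha)(u,u')/\alpha_j,$$
which is a smooth function of the row $x_i\in R_i$. In the same way, $c_{ij}$ is a smooth function of the column $x^j\in C_j$.

By (b), the differential of $c_{ij}$ on $X$ is everywhere a multiple of $dx_{ij}$. By (a), $dx_{ij}\ne0$. So locally $c_{ij}=g_{ij}(x_{ij})$ for a smooth function $g_{ij}$ of one variable. Define the warp by
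$$\phi_{ij}'=\exp\Big(-\int g_{ij}\Big).$$

By (1), each warped restricted slice has zero second fundamental form at every point coming from our neighborhood in $X$. By (a), these points fill an open subset of the slice. A connected submanifold with zero second fundamental form is an open piece of an affine subspace. This proves (I) and (II).

Finally, (1) and (F2) determine $\phi_{ij}''/\phi_{ij}'$, which determines $\phi_{ij}$ up to an affine map. ∎

## Appendix D Proof of Theorem 3

Fix distinct positive numbers $s_1,\dots,s_w$ and distinct positive numbers $t_1,\dots,t_h$. Let $\mathcal P_k$ be the space of polynomials of degree less than $k$. The formula
$$x_{ij}=\sum_{k=0}^pg_k(t_i)\,s_j^k,\qquad g_0,\dots,g_p\in\mathcal P_q, \tag{10}$$
embeds $\mathcal P_q^{\,p+1}$ linearly in $\mathbb R^{h\times w}$.

**The slices for (I) and (II).** Let every column slice be $\{(g(t_i))_i:g\in\mathcal P_q\}$. This space has full spark and contains the columns of (10). For parameters $\tau_i\ge0$, let
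$$R_i=\Big\{\Big(\sum_{k=0}^p\zeta_ks_j^k\Big)_j:\ \zeta_p=\tau_i\zeta_{p-1}+\zeta_{p-1}^2\Big\}.$$

At the origin, $A_i$ is given by $\zeta_p=\tau_i\zeta_{p-1}$. A nonzero element vanishing at $p$ nodes would be a multiple of the product of the $p$ factors $s-s_j$. This would force $1=-\tau_i\sum s_j$, which is impossible. So $A_i$ has full spark.

For a circuit $\alpha$,
$$\mathrm{II}_i(\alpha)(u,u')=2\Big(\sum_j\alpha_js_j^p\Big)\zeta_{p-1}(u)\,\zeta_{p-1}(u').$$
The sum is nonzero, since otherwise $\alpha$ would annihilate all of $\mathcal P_{p+1}$ on $p+1$ nodes.

Since $2(p-1)\ge p+1$, there are nonzero $u,u'\in A_i$, each vanishing at $p-1$ nodes, whose zeros cover the support of $\alpha$. Neither has $\zeta_{p-1}=0$, because it would then have degree at most $p-2$. So $\mathrm{II}_i(\alpha)(u,u')\ne0$, whereas the polarized right side of (1) vanishes at $(u,u')$. Every $R_i$ is therefore fully twisted at the origin. Full spark and this test both persist near the origin by continuity.

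**Part (I).** Put $\delta=\lceil(q-1)/3\rceil$ and $\tau_i=t_i^\delta$. For $y\in\mathcal P_{q-\delta}$, write
$$y^2=y_0+t^\delta y_1,\qquad \deg y_0<\delta .$$
Then $\deg y_1\le2q-2-3\delta\le q-1$. In (10), let $g_0,\dots,g_{p-2}$ be free, and set
$$g_{p-1}=y-y_1,\qquad g_p=t^\delta y+y_0 .$$
Both lie in $\mathcal P_q$. Since $y_0$ and $y_1$ are quadratic in $y$, this parametrizes a manifold $X\subset\mathcal M_{\rm c}$ near the origin, of dimension $(p-1)q+(q-\delta)=pq-\delta$. The error in the row equations is
$$g_p-t^\delta g_{p-1}-g_{p-1}^2=2yy_1-y_1^2=O(\|y\|^3).$$
So $X$ also osculates $\mathcal M_{\rm r}$ at the origin.

**Part (II).** Put $\tau_i=0$. Let $g_0,\dots,g_{p-2}$ be free, and set $g_{p-1}=y$ and $g_p=y^2$ with $y\in\mathcal P_{\lceil q/2\rceil}$. Then $y^2\in\mathcal P_q$. Near the origin we obtain a manifold contained in both t-manifolds, of dimension $pq-\lfloor q/2\rfloor$.

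**Part (III).** Split $\{1,\dots,2\delta\}$ into pairs $\{i,\bar i\}$. Take the arrays $v$ of the form (10) with $g_p=0$, and impose $v_{i\bar i}=v_{\bar ii}$ for each pair. These $\delta$ conditions are independent, since the entries of a $q\times p$ block are free. Define $X$ by replacing $v_{ii}$ with $v_{ii}+v_{i\bar i}^2$ for each $i\le2\delta$. It has defect $\delta$.

For $i\le2\delta$, let $R_i$ and $C_i$ be the images of the evaluation spaces of $\mathcal P_p$ and $\mathcal P_q$ under the map that adds $u_{\bar i}^2$ to coordinate $i$. Let the other slices be the evaluation spaces themselves. Then $X$ lies in both t-manifolds, and (A3) holds near the origin.

For a circuit $\alpha$ containing $i$ and avoiding $\bar i$, we have $\mathrm{II}_i(\alpha)=2\alpha_i\xi_{i\bar i}^2$ at the origin. By (F2), this form is not diagonal on the support of $\alpha$, and the same holds nearby. So if at least $p+2$ columns are retained, then row $i$ or column $i$ must be discarded for each $i\le2\delta$. If fewer are retained, at least $5\delta$ have already been discarded, by (A2). ∎

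**Remark 2.** The affine models in Theorem 1 need not have defect zero on any subgrid with more than $q$ rows and more than $p$ columns. Take the column slices of (I) and the linear row slices $\zeta_p=t_i\zeta_{p-1}$. On such a subgrid, interpolation puts every common solution in the form (10). The polynomial $g_p-tg_{p-1}$ has degree at most $q$ and more than $q$ roots, so it vanishes. Hence $g_{p-1}\in\mathcal P_{q-1}$, and the solution space has dimension exactly $pq-1$.
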